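# The n-vicinity formula as a sharp bound for the free energy of spin systems on tree-like expanders of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the approximate n-vicinity formula of Kryzhanovsky and Litinskii solves an extremal problem exactly. We consider connection matrices on locally tree-like expanders, with normalized rows, small entries of arbitrary signs and largest eigenvalue at most $\lambda\ge2$. The number of spins tends to infinity first, and then the entries and the expansion error tend to zero. At every temperature the largest value of $N^{-1}\ln Z_N$ is given by the n-vicinity formula with $q=\lambda^2$. It is attained by every such matrix whose ground state reaches the spectral bound. As a consequence, the antiferromagnet on locally tree-like near-Ramanujan graphs of large degree $d$ is paramagnetic for couplings $\beta/\sqrt d$ with $\beta<0.782\ldots$, and this constant is optimal. The previous constant was $1/4$.

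## 1. Introduction

Let $N$ spins $s_i=\pm1$ be coupled by a symmetric matrix $\mathbf J$ with zero diagonal. Omitting the factor $-1/\beta$, we call

$$F_N(\beta)=N^{-1}\ln\sum_{\mathbf s}\exp\left[\tfrac12\beta(\mathbf s,\mathbf{Js})\right]$$

the free energy.

Kryzhanovsky and Litinskii [1] estimate $F_N$ by sorting the states according to their Hamming distance $n$ from the ground state. In each class they replace the energy distribution by a Gaussian, cut off at the ground state energy. Suppose that the rows of $\mathbf J$ have unit norm and that the ground state is an eigenvector with eigenvalue $\lambda$. Put $Q=(1-2n/N)^2$, and let $S(Q)$ be the entropy of a spin with mean $\sqrt Q$. Their estimate (Eq. (5) of [1], with $q=\lambda^2$ and $\bar\beta=\beta/\lambda$) is

$$\Phi_\lambda(\beta)=\frac{\beta\lambda}2-\frac{\lambda^2}4+\max_{0\le Q\le1}\left\{S(Q)+\tfrac14\big(\lambda-\beta(1-Q)\big)_+^2\right\}.\tag{1}$$

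This function has a phase transition at a point $\beta_c(\lambda)$, described in Section 2. For $q\ge16/3$ the transition is of the second kind, and $\beta_c=(\lambda-\sqrt{\lambda^2-4})/2$. For $4\le q<16/3$ the magnetization jumps. At $q=4$ the jump occurs at $\bar\beta\approx0.3912$, that is, $\beta_c(2)\approx0.782$. It contradicts the exact solution on the square lattice and is counted as an error of the method in [2].

We ask whether there is a problem that (1) solves exactly, including the jump. Call a sequence of matrices **$(\lambda,\delta)$-admissible** if the following conditions hold for large $N$.

- **(a)** The graph of nonzero entries has degrees bounded uniformly in $N$. For every $R$, the fraction of vertices whose ball of radius $R$ contains a cycle tends to zero.
- **(b)** $|J_{ij}|\le\delta$ and $|\sum_jJ_{ij}^2-1|\le\delta$.
- **(c)** $\sum_{i,j}J_{ij}^2v_iv_j\le N^{-1}(\sum_iv_i)^2+\delta\|\mathbf v\|^2$ for all $\mathbf v\in\mathbb R^N$.
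- **(d)** The largest eigenvalue of $\mathbf J$ is at most $\lambda+\delta$.

Condition (b) forces a large coordination number, and (c) is an expansion condition. The matrices need not be random, and there is no separate condition on their lowest eigenvalue.

**Theorem.** *For every $\lambda\ge2$, $\beta>0$ and $\eta>0$ there is $\delta>0$ such that every $(\lambda,\delta)$-admissible sequence has the following properties.*

1. *$\limsup F_N(\beta)\le\Phi_\lambda(\beta)+\eta$.*
2. *If $\liminf N^{-1}\max_{\mathbf s}(\mathbf s,\mathbf{Js})\ge\lambda-\delta$, then $\liminf F_N(\beta)\ge\Phi_\lambda(\beta)-\eta$.*
3. *If $\beta<\beta_c(\lambda)$, then $F_N(\beta)=\ln2+N^{-1}\sum_{i<j}\ln\cosh\beta J_{ij}+o(1)$.*

*Admissible sequences satisfying the hypothesis of 2 exist for all $\lambda\ge2$ and $\delta>0$.*

A sequence of $d$-regular graphs is called near-Ramanujan if all adjacency eigenvalues except the top one are at most $2\sqrt{d-1}+o(1)$ in absolute value.

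**Corollary.** *If $\beta<\beta_c(2)$ and $d\ge d_0(\beta)$, then on every locally tree-like near-Ramanujan sequence the antiferromagnet with couplings $-1/\sqrt d$ has*

$$F_N(\beta)\to\ln2+\tfrac d2\ln\cosh(\beta/\sqrt d).$$

*If $\beta_c(2)<\beta\le1$, then for all large even $d$ some such sequence has a strictly larger free energy.*

The closest earlier result is due to Montanari and Ren [3]. They prove that the free energy of a sparse model depends only on its local structure when the spectrum of $\beta\mathbf J$ lies in an interval of length less than one. They allow any degree and bounded external fields, which we do not. For near-Ramanujan antiferromagnets their range is $\beta<1/4$ as $d\to\infty$. For random regular graphs the threshold is the Kesten–Stigum value, which tends to $1$ [4]. So the worst-case threshold lies strictly between these two numbers.

Our extremal example is a planted cut hidden in the spectrum, as in [5]. A transition of the first kind caused by a planted eigenvector was observed in a different ensemble in [6].

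The proof has two parts. First we obtain a form of the TAP equation [7] for every local Gibbs state and combine it with (c) and (d). This suffices for $q\ge16/3$. For smaller $q$ we drive the Glauber dynamics slowly along the boundary between two phases, and deduce Maxwell's equal-area rule as an inequality.

## 2. The Main Equation

We begin with the properties of (1), most of which appear in [1], [2]. Put

$$a(Q)=\frac{\operatorname{artanh}\sqrt Q}{\sqrt Q}=\sum_{k\ge0}\frac{Q^k}{2k+1},\qquad b=\frac{\lambda-\sqrt{\lambda^2-4}}2\le1,$$

$$\phi(\beta,Q)=S(Q)+\tfrac12\beta\lambda Q+\tfrac14\beta^2(1-Q)^2,\qquad g_\beta(Q)=-2\partial_Q\phi=a(Q)-\beta\lambda+\beta^2(1-Q).$$

The function $g_\beta$ is strictly convex and tends to infinity as $Q\to1$. It decreases in $\beta$ on $[0,1]$, and $g_b(0)=0$. For $\beta>1$ it is negative at $Q=1-1/\beta$. Hence $\{g_\beta\le0\}$ is a nonempty interval $[Q_-(\beta),Q_+(\beta)]$ exactly when $\beta\ge\beta_s$, where $1/\lambda\le\beta_s\le b$. Since $g_b'(0)=1/3-b^2$, we have $\beta_s=b$ if and only if $\lambda^2\ge16/3$.

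Define

$$U_\pm=\lambda Q_\pm+\beta(1-Q_\pm)^2,\qquad\Delta_\pm(\beta)=\phi(\beta,Q_\pm)-\phi(\beta,0).$$

Then $\Delta_+\ge\Delta_-$, $\Delta_-(b)=0$, and

$$2\Delta_\pm'=U_\pm-\beta=Q_\pm\big(\lambda-\beta(2-Q_\pm)\big).\tag{2}$$

So $\Delta_+$ increases on $[\beta_s,1]$ and has a unique zero there. This zero is $\beta_c$. It equals $b$ when $\lambda^2\ge16/3$, and otherwise $\beta_s<\beta_c<b$.

The expression in braces in (1) has derivative $-\frac12\min(a,g_\beta)$, so its maximum is at $0$ or $Q_+$. For $\beta\ge1$ its value at $0$ is at most $\ln2+(\lambda-1)^2/4$, which is less than its value $\lambda^2/4$ at $1$. Therefore

$$\Phi_\lambda=\ln2+\tfrac14\beta^2\ \text{ for }\beta\le\beta_c,\qquad\Phi_\lambda=\phi(\beta,Q_+)\ \text{ and }\ 2\Phi_\lambda'=U_+\ \text{ for }\beta>\beta_c.\tag{3}$$

For $\beta<1$, the inequality $\beta<\beta_c$ says that $Q^{-1}\int_0^Qg_\beta$ is positive on $[0,1]$. It therefore survives a small increase of $\lambda$.

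It is convenient to leave some slack. From now on the sequence is $(\lambda_0,\delta)$-admissible with $\lambda_0\ge2$, and all the functions above refer to a fixed $\lambda>\lambda_0$. At the end we let $\lambda\downarrow\lambda_0$. We keep $\beta$ in a bounded range and take $\delta$ small in terms of this range, $\lambda$ and $\lambda_0$. The constant $C$ and the symbols $O(\cdot)$ do not depend on the sequence or on its degree bound.

Changing the signs of spins, we may assume that $(1,\dots,1)$ is a ground state. We add a uniform field term $h\sum_is_i$, $h\ge0$, to the exponent. Passing to a subsequence, we may assume that $F_N(\beta,h)$ converges to a convex function $F(\beta,h)$, and that the weighted graphs converge locally to a random weighted tree.

Let $L(\mathbf s)$ be the law of the graph, with its couplings and spins, seen from a uniformly random root $o$. These laws lie in a compact metric space, with the topology of local weak convergence [8]. Let $X$ be the compact set of all subsequential limits of $L(\mathbf s^N)$, over all choices of configurations $\mathbf s^N$. We call its elements *states*, and put

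$$U(\nu)=\mathbb E\sum_jJ_{oj}s_os_j,\qquad M(\nu)=\mathbb E s_o.$$

Let $f$ be a bounded measurable function of the rooted marked tree, and let $f_i$ be its value with the root at $i$. For every $\nu\in X$,

$$\mathbb E\sum_jJ_{oj}f_of_j\le(\lambda_0+\delta)\,\mathbb Ef_o^2,\qquad\mathbb E\sum_jJ_{oj}^2f_of_j\le(\mathbb Ef_o)^2+\delta\,\mathbb Ef_o^2.\tag{4}$$

For continuous local $f$ these are limits of (d) and (c). The general case follows by approximation in $L^2$, because the degrees are bounded and $\nu$ is unimodular.

A state is *Gibbs* if the spins in every ball, given the couplings and the other spins, have the Gibbs law. In the *paramagnetic* law $P_\beta$ the root spin is uniform, and the products $s_is_j$ along the edges are independent with means $\theta_{ij}=\tanh\beta J_{ij}$. Put

$$p(\beta)=\ln2+\tfrac12\mathbb E\sum_j\ln\cosh\beta J_{oj}.$$

Then $2p'(\beta)=U(P_\beta)=\beta+O(\delta)$.

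**Lemma 1.** *Let $\nu\in X$ be Gibbs at $(\beta,h)$.*

*(i) If $h=0$, then either $\nu=P_\beta$ and $\beta\le\lambda/2$, or else $\beta\ge\beta_s$ and $U(\nu)\le U_++C\delta$. In the second case, if $\beta\le b$, then also $U(\nu)\ge U_--C\delta$.*

*(ii) If $h>0$ and $\beta\ge\beta_s$, then $M(\nu)\le m_+(h)$, where $m_+(h)$ is the unique root of $m\,g_\beta(m^2)=h$ in $(\sqrt{Q_+},1)$.*

*Proof.* We use the decomposition of a Gibbs state on a tree into Markov chains [9]. Condition on the couplings and on the spins outside a ball of radius $R$. The law of the spins on an edge $ij$ is then proportional to

$$(1+xs_i)(1+ys_j)(1+\theta s_is_j),$$

where $\theta=\theta_{ij}$, and $x=m_{i\to j}$, $y=m_{j\to i}$ are the cavity magnetizations. By the backward martingale theorem this law converges as $R\to\infty$, and so do $x$ and $y$. The limiting magnetization $m_i$ is the conditional mean of $s_i$ given the tail $\sigma$-field, so it does not depend on the center of the balls. We have

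$$\operatorname{artanh}m_i=h+\sum_j\operatorname{artanh}(\theta_{ij}m_{j\to i}),\qquad m_i=\frac{x+\theta y}{1+\theta xy},\qquad m_j=\frac{y+\theta x}{1+\theta xy}.$$

Put $w=|m_i|+|m_j|$. For small $\delta$ these equations give $|x|+|y|\le3w$ and $y=m_j-\theta m_i(1-m_j^2)+O(\theta^2w)$. Hence

$$\operatorname{artanh}(\theta y)=\beta J_{ij}m_j-\beta^2J_{ij}^2m_i(1-m_j^2)+O(|J_{ij}|^3w).$$

The conditional covariance of $s_i$ and $s_j$ is

$$\frac{\theta(1-x^2)(1-y^2)}{(1+\theta xy)^2}=\beta J_{ij}(1-m_i^2)(1-m_j^2)+O(J_{ij}^2).$$

Introduce

$$Q=\mathbb Em_o^2,\qquad Y=\mathbb E[m_o\operatorname{artanh}m_o],\qquad V=\mathbb E\sum_jJ_{oj}m_om_j,\qquad K=\mathbb E\sum_jJ_{oj}^2m_o^2m_j^2.$$

Multiply the equation for $m_o$ by $m_o$ and average. Using (b) and unimodularity, we obtain the main equation and an expression for the energy:

$$Y=hM+\beta V-\beta^2(Q-K)+O(\delta Q),\qquad U=V+\beta(1-2Q+K)+O(\delta).\tag{5}$$

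By (4), $V\le(\lambda_0+\delta)Q$ and $K\le Q^2+\delta Q$. By Jensen's inequality, $Y\ge Qa(Q)$ and $M\le\sqrt Q$. So, if $Q>0$,

$$g_\beta(Q)\le h/\sqrt Q-\beta(\lambda-\lambda_0)+C\delta.$$

When $h=0$, this and $a\ge1$ force $\beta\ge1/(2\lambda)$. In (ii) the same lower bound holds by assumption. In both cases, for small $\delta$,

$$g_\beta(Q)\le h/\sqrt Q.$$

This proves (ii), since $m\,g_\beta(m^2)$ increases from $0$ to $\infty$ on $[\sqrt{Q_+},1)$. The case $Q=0$ of (ii) is trivial.

Let $h=0$ and $Q>0$. Then $\beta\ge\beta_s$ and $Q\in[Q_-,Q_+]$. By (5) and $g_\beta(Q)\le0$,

$$U\le\lambda Q+\beta(1-Q)^2+C\delta\le\lambda-(1-Q)a(Q)/\beta+C\delta.$$

The function $(1-Q)a(Q)$ decreases, and at $Q_+$ the last expression equals $U_++C\delta$. Eliminating $V$ from (5) also gives

$$\beta U\ge Qa(Q)+\beta^2(1-Q)-C\delta.$$

For $\beta\le b$ the right side increases in $Q$, and at $Q_-$ it equals $\beta U_--C\delta$.

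Finally let $h=0$ and $Q=0$. All cavity magnetizations vanish, so $\nu=P_\beta$. We exclude $\beta>\lambda/2$ by the usual reconstruction estimate [10]. Since $\lambda/2>1$, in that case $\sum_c\theta_{vc}^2\ge\kappa>1$ at each vertex $v$, where $c$ runs over its children.

Send a unit flow $u$ from the root, splitting it in proportion to $\theta_{vc}^2$. Let $\Theta_v$ be the product of the $\theta$'s along the path to $v$. Then $u_v\le\kappa^{-|v|}\Theta_v^2$. The variable $\xi=\sum_{|v|=R}u_vs_v/\Theta_v$, with terms having $u_v=0$ omitted, satisfies

$$\mathbb Es_o\xi=1,\qquad\mathbb E\xi^2\le\mathbb E\sum_{|v|\le R}u_v^2/\Theta_v^2\le\sum_{k\ge0}\kappa^{-k}.$$

Letting $R\to\infty$ gives $Q>0$, a contradiction. ∎

## 3. Relaxation to Gibbs States

For a law $\mu$ on $\{\pm1\}^N$ with entropy $H(\mu)$, put

$$\Psi_\beta(\mu)=N^{-1}\left[H(\mu)+\tfrac12\beta\,\mathbb E_\mu(\mathbf s,\mathbf{Js})\right],$$

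with the field term added if $h>0$. Then $N(F_N-\Psi_\beta)$ is the relative entropy of $\mu$ with respect to the Gibbs measure.

Let $\Pi_i$ be the heat-bath update of spin $i$. Define the dissipation

$$D_\beta(\mu)=N^{-1}\sum_i\mathrm{KL}(\mu\,\|\,\mu\Pi_i)=\sum_i\big[\Psi_\beta(\mu\Pi_i)-\Psi_\beta(\mu)\big].$$

In the Glauber dynamics each spin is updated at rate one, and we allow $\beta$ to depend on time. Concavity of the entropy gives

$$\frac d{dt}\Psi_{\beta(t)}(\mu_t)\ge D_{\beta(t)}(\mu_t)+\frac{\dot\beta(t)}{2N}\,\mathbb E_{\mu_t}(\mathbf s,\mathbf{Js}).\tag{6}$$

This use of the free energy goes back to Holley [11]; for trees see Shriver [12].

We say that $\mu^N$ *concentrates at* $\nu$ if $L(\mathbf s)\to\nu$ in probability along a subsequence. In bounded time, information travels a large distance only with small probability. Hence, if $\mu^N$ concentrates at $\nu$, then $\mu_t^N$ concentrates at the law $\nu_t$ obtained by running the dynamics on the tree. In particular $X$ is invariant. For the same reason $\nu_t$ depends continuously on $t$, on $\nu$ and on the function $\beta(\cdot)$. At fixed $\beta$ and $h=0$, the law $P_\beta$ is stationary.

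**Lemma 2.** *Let $\mu^N$ concentrate at $\nu$, let $\beta_N\to\beta$, and let $D_{\beta_N}(\mu^N)\to0$. Then $\nu$ is Gibbs at $\beta$. If moreover $h=0$, $\nu=P_\beta$ and $\beta^2(1+\delta)<1$, then $H(\mu^N)/N$ converges to a limit that does not depend on the choice of $\mu^N$.*

*Proof.* By Pinsker's inequality, $\|\mu-\mu\Pi_i\|_{TV}\to0$ on average over $i$. Repeated updates inside a ball of fixed radius converge uniformly to the resampling of the whole ball. So, on average over $i$, resampling the ball $B_R(i)$ changes $\mu$ by $o(1)$ in total variation. This proves the first assertion.

For the second we follow the erasure argument of [13]. Let $\Lambda$ be a random set containing each site independently with probability $t$. The chain rule, applied in a uniformly random order, gives

$$\frac{H(\mu)}N=\int_0^1\frac1N\sum_iH(s_i\mid\Lambda,\mathbf s_{\Lambda\setminus i})\,dt.$$

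Forgetting the spins outside $B_R(i)$ increases the integrand. Using the tree posterior as a predictor, we see that its upper limit is at most the corresponding conditional entropy for $P_\beta$. Revealing all spins outside $B_R(i)$ decreases the integrand. By the first paragraph, this lower bound converges to the corresponding conditional entropy for $P_\beta$. It remains to show that these two quantities on the tree differ by $o(1)$ as $R\to\infty$.

Fix the couplings. Let $x_v$ and $\tilde x_v$ be the posterior means of $s_v$ given the observations in the subtree of $v$, respectively with and without the spins at depth $R+1$. Put

$$z_v=\mathbb E\sqrt{1-\tilde x_v^2}-\mathbb E\sqrt{1-x_v^2}\in[0,1].$$

Conditional independence of the subtrees gives

$$\mathbb E\sqrt{1-x_v^2}=(1-t)\prod_c\mathbb E\sqrt{1-\theta_{vc}^2x_c^2},$$

and the same holds for $\tilde x$. The factor $1-t$ is absent at the root. The function $\theta^2\sqrt{1-x^2}-\sqrt{1-\theta^2x^2}$ is concave, and $\tilde x_c$ is a conditional mean of $x_c$. Hence $z_v\le\sum_c\theta_{vc}^2z_c$. It follows that

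$$\mathbb E(x_o-\tilde x_o)^2\le2z_o\le2\big[\beta^2(1+\delta)\big]^{R+1}\to0.\qquad∎$$

For every $(\beta,h)$ there are measures $\mu^N$ that concentrate at a Gibbs state $\nu\in X$ and satisfy $\Psi_\beta(\mu^N)\to F(\beta,h)$. To see this, partition the space of local laws into finitely many cells whose diameters tend to zero slowly. Condition the Gibbs measure on the most probable cell. This costs $o(N)$ in relative entropy. By (6), the dissipation is then $o(1)$ at some time $t_N\to0$, and Lemma 2 applies.

Since $F_N\ge\Psi$ at all other parameter values, **the pair $(U(\nu)/2,M(\nu))$ is a subgradient of $F$ at $(\beta,h)$**.

## 4. The Transition of the Second Kind and the Ordered Phase

The key step is the following statement.

**Proposition.** *If $\beta_1<\beta_c$ and $\delta$ is small enough, then $F(\beta_1,0)=p(\beta_1)$.*

For $\beta<\beta_s$, Lemma 1 shows that the only Gibbs state in $X$ is $P_\beta$. So $\partial_\beta F=p'$ almost everywhere on $[0,\beta_s]$, and $F(0,0)=p(0)$. This proves the Proposition for $\beta_1\le\beta_s$, and thus completely for $\lambda^2\ge16/3$. The remaining case is treated in Section 5. We now deduce the three assertions of the Theorem.

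Assertion 3 is the Proposition, with $\lambda$ close to $\lambda_0$. Since $p=\ln2+\beta^2/4+O(\delta)$ and $0\le\partial_\beta F\le\lambda/2$ at $h=0$, we also get $F(\beta,0)=\Phi_\lambda(\beta)+o(1)$ on $[0,\beta_c]$ as $\delta\to0$.

Let $\beta>\beta_c$. By (2), $U_+\ge\beta$ whenever $\beta\le\lambda/2$. So both alternatives in Lemma 1(i) give $U(\nu)\le U_++C\delta$. By (3), $\partial_\beta F\le\Phi_\lambda'+C\delta$ almost everywhere. Integration from $\beta_c$ proves assertion 1.

For assertion 2 with $\beta\ge\beta_c$ we use the external field. By Lemma 1(ii),

$$F(\beta,h)-F(\beta,0)\le\int_0^hm_+(h')\,dh'=\phi(\beta,m_+^2)+hm_+-\Phi_\lambda(\beta).$$

The ground state alone gives $F(\beta,h)\ge h+\beta(\lambda_0-\delta)/2$. As $h\to\infty$, we have $m_+\to1$ and $\phi(\beta,m_+^2)\to\beta\lambda/2$. Since $hm_+\le h$,

$$F(\beta,0)\ge\Phi_\lambda(\beta)-\tfrac12\beta(\lambda-\lambda_0+\delta).$$

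The function $\Phi_\lambda$ is continuous in $\lambda$, so both assertions follow on letting $\lambda\downarrow\lambda_0$.

## 5. The Transition of the First Kind

Let $\lambda^2<16/3$, $h=0$ and $\beta_s<\beta_1<\beta_c$. Ordered Gibbs states may now exist, and we must show that they cannot have a larger free energy than the paramagnet.

Since $\Delta_+(\beta_1)<0=\Delta_-(b)$, we can choose $\beta_2\in(\beta_1,b)$ with

$$\gamma:=\Delta_-(\beta_2)-\Delta_+(\beta_1)>0.$$

Throughout this section $\beta\in[0,\beta_2]$, and $\delta$ is small in terms of $\beta_2$ and $\gamma$. Auxiliary radii and times may depend on the sequence of matrices.

By (2), $U_--\beta\ge(\lambda-2)Q_-(\beta_2)>0$ on $[\beta_s,\beta_2]$. So, by Lemma 1, every Gibbs state in $X$ other than $P_\beta$ has $U$ larger than $U(P_\beta)$ by a fixed amount. This has two consequences.

- We have $F\ge p$ on $[0,\beta_2]$, and only the opposite inequality needs proof.
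- Write $|\nu|_\beta$ for the distance from $\nu$ to $P_\beta$. There is $r>0$ such that every other Gibbs state in $X$ has $|\nu|_\beta>2r$.

First we show that the paramagnet is dynamically stable. The idea is Conley's continuation of an isolated attractor [14], but we give a direct proof.

**Lemma 3.** *There are $\rho_0\in(0,r)$ and $T_0$ with the following property. At any fixed $\beta\le\beta_2$, an orbit in $X$ with $|\nu_0|_\beta\le\rho_0$ satisfies $|\nu_t|_\beta<r/2$ for all $t\ge0$, and $|\nu_{T_0}|_\beta<\rho_0/2$.*

*Proof. Step 1.* We claim that for every $\varepsilon>0$ there is $T=T(\varepsilon)$, independent of $\beta$, such that

$$|\nu_t|_\beta\le r\ \text{ for all }t\in[0,2T]\quad\Longrightarrow\quad|\nu_T|_\beta<\varepsilon.\tag{7}$$

Otherwise take counterexamples with $T_n\to\infty$ and $\beta_n\to\beta$. Approximate the $n$-th orbit on $[0,2T_n]$, with accuracy $1/n$, by the dynamics of a sufficiently large finite system.

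By (6) the total dissipation is bounded. So there are times $t_n\le T_n-1$ and $t_n'\ge T_n+1$ at which $D\to0$. By Lemma 2, the limit states at these times are Gibbs. They lie within $r$ of $P_\beta$, so they equal $P_\beta$. By the second part of Lemma 2, the values of $\Psi$ at $t_n$ and $t_n'$ have the same limit.

Hence the dissipation integrated over $[T_n-1,T_n+1]$ tends to zero, and $D\to0$ at some times $T_n+o(1)$. The states at those times converge to $P_\beta$. By continuity so do the states at $T_n$, a contradiction.

*Step 2.* Choose $\rho<r/2$ so small that, for every $\beta$, the condition $|\nu_0|_\beta\le\rho$ implies $|\nu_t|_\beta<r/2$ up to time $T(r/2)$. Call $\nu_0\in X$ *trapped at $\beta$* if $|\nu_0|_\beta\le\rho$ and $|\nu_t|_\beta\le r$ for all $t\ge0$. By (7), a trapped orbit always has $|\nu_t|_\beta<r/2$, and it converges to $P_\beta$.

Let $I$ be the set of $\beta$ for which $P_\beta\in X$ and all states sufficiently close to $P_\beta$ are trapped. Then $0\in I$, because independent resampling converges to $P_0$ uniformly.

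The set $I$ is open. Suppose that $\beta\in I$ and that all states with $|\nu|_\beta\le2\rho'\le\rho$ are trapped at $\beta$. Put $T=T(\rho'/2)$. For $\beta'$ near $\beta$, continuity shows that an orbit at $\beta'$ with $|\nu_0|_{\beta'}\le\rho'$ stays within $r$ of $P_{\beta'}$ up to time $2T$. By (7), $|\nu_T|_{\beta'}<\rho'/2$. Iterating, we see that $\nu_0$ is trapped at $\beta'$. Taking $\nu_0=P_\beta$ shows that $P_{\beta'}\in X$. The radius $\rho'$ is the same for all $\beta'$ near $\beta$.

*Step 3.* Suppose that $\beta^*$ is the smallest point of $[0,\beta_2]\setminus I$. Then $P_{\beta^*}\in X$, since $X$ is closed. So there are untrapped states converging to $P_{\beta^*}$, and the times at which their orbits first reach distance $r$ tend to infinity. Shift these times to zero and take a limit. We obtain an orbit $(\nu_t)_{t\le0}$ at $\beta^*$, lying in $X$, with

$$|\nu_t|_{\beta^*}\le r,\qquad|\nu_0|_{\beta^*}=r.$$

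By (7), $\nu_t\to P_{\beta^*}$ as $t\to-\infty$. Fix $t_0$ such that $|\nu_t|_{\beta^*}<\rho/2$ for $t\le t_0$. For $\beta<\beta^*$ close to $\beta^*$, the set

$$\{P_{\beta'}:\beta\le\beta'\le\beta^*\}\cup\{\nu_t:t\le t_0\}$$

is a connected subset of $\{\nu\in X:|\nu|_\beta\le\rho\}$.

In this ball the states trapped at $\beta$ form a closed set. They also form an open set, because a trapped orbit stays within $r/2$ until it enters the trapped neighborhood of $P_\beta$. Since $P_\beta$ is trapped, so is $\nu_{t_0}$. Its orbit at $\beta$ therefore stays within $r/2$ of $P_\beta$. Letting $\beta\uparrow\beta^*$ contradicts $|\nu_0|_{\beta^*}=r$.

Thus $I=[0,\beta_2]$. Compactness and Step 2 give a common radius $\rho_0$, and we take $T_0=T(\rho_0/2)$. ∎

Now let $\beta(t)$ vary slowly, with $|\dot\beta|\le1/\tau$ and total variation at most $3$. We always let $N\to\infty$ before $\tau\to\infty$. Let $\mathcal G$ be the compact set of pairs $(\beta,\nu)$ with $\nu\in X$ Gibbs at $\beta$. Put

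$$W=\{(\beta,\nu):|\nu|_\beta<\rho_0\},\qquad\overline W=\{(\beta,\nu):|\nu|_\beta\le\rho_0\}.$$

We need three facts.

**(A)** *For every $\varepsilon>0$, the time that $(\beta(t),\nu_t)$ spends at distance at least $\varepsilon$ from $\mathcal G$ is bounded independently of $\tau$.*

By Lemma 2 and a diagonal argument, $\liminf_ND$ is bounded below by a positive constant at all such times. The total dissipation is bounded by (6), and Fatou's lemma applies. Consequently, in $\int U(\nu_t)\,d\beta(t)$ we may use the energy bounds for nearby Gibbs states, with an error $o_\tau(1)$.

**(B)** *For large $\tau$, a trajectory that is in $\overline W$ at time $t$ is in $W$ at time $t+T_0$, and it satisfies $|\nu|_\beta\le r$ at all times after $t$.*

This follows from Lemma 3 by continuity and iteration.

**(C)** *If $\mu^N$ concentrates at $\nu$ and $(\beta,\nu)\in\overline W$, then $\limsup\Psi_\beta(\mu^N)\le p(\beta)$.*

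Lower the inverse temperature slowly to zero. By (A) and (B), the state is close to $P_{\beta(t)}$ except during a bounded time. Since $\Psi_0\le\ln2=p(0)$, inequality (6) gives

$$\ln2\ge\limsup\Psi_\beta(\mu^N)-\big[p(\beta)-\ln2\big]-o_\tau(1).$$

*End of the proof of the Proposition.* Suppose that $\Delta_0:=F(\beta_1,0)-p(\beta_1)>0$. Start from the measures constructed at the end of Section 3, for which $\Psi_{\beta_1}\to F(\beta_1,0)$.

For $\sigma\in[0,\beta_1]$, lower $\beta$ from $\beta_1$ to $\sigma$ and then raise it to $\beta_2$, both at speed $1/\tau$. Let $t_\sigma$ be the duration of this process. Let $\Sigma$ be the set of $\sigma$ for which the trajectory meets $W$ by time $t_\sigma$. It is relatively open in $[0,\beta_1]$.

For large $\tau$ we have $0\in\Sigma$. This follows from (A), since below $\beta_s$ the paramagnet is the only Gibbs state.

On the other hand, $\beta_1\notin\Sigma$. For $\sigma=\beta_1$ the inverse temperature only increases, and every Gibbs state has $U\ge2p'$. By (A) and (6), $\liminf_N\Psi-p\ge\Delta_0-o_\tau(1)>0$ throughout the process. By (C), the trajectory cannot meet $\overline W$.

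Hence some $\sigma\notin\Sigma$ is a limit of points of $\Sigma$. Its trajectory avoids $W$ on $[0,t_\sigma]$, but meets $\overline W$ at some time $t^*\le t_\sigma$. By (B), $t^*>t_\sigma-T_0$, so $\beta(t^*)=\beta_2-o_\tau(1)$.

By (A), this trajectory is close to Gibbs states other than the paramagnet, except during a bounded time. In particular $\sigma\ge\beta_s-o_\tau(1)$. Put $\sigma'=\max(\sigma,\beta_s)$. In (6) we use $U\le U_++C\delta$ while $\beta$ decreases, and $U\ge U_--C\delta$ while it increases. At time $t^*$, by (2),

$$\begin{aligned}\liminf_N\Psi-p&\ge\Delta_0-\frac12\int_{\sigma'}^{\beta_1}(U_+-\beta)\,d\beta+\frac12\int_{\sigma'}^{\beta_2}(U_--\beta)\,d\beta-C\delta-o_\tau(1)\\&=\Delta_0+\gamma+\big[\Delta_+(\sigma')-\Delta_-(\sigma')\big]-C\delta-o_\tau(1).\end{aligned}$$

The bracket is nonnegative. If $C\delta<\gamma$ and $\tau$ is large, the right side is positive, which contradicts (C). ∎

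## 6. The Antiferromagnet on a Ramanujan Graph

It remains to construct matrices that attain the bound. Here $\lambda\ge2$ is again the parameter of the Theorem.

Let $d=2k$ be large, and let $\Gamma_1,\dots,\Gamma_k$ be independent uniform $n\times n$ permutation matrices. Choose signs $\epsilon_l$ such that

$$\kappa:=2\sum_l\epsilon_l\in[\lambda\sqrt d-5,\ \lambda\sqrt d-1].$$

By the theorem of Bordenave and Collins [15], the norm of a fixed self-adjoint polynomial in the $\Gamma_l$ and their inverses, restricted to the vectors with zero sum, converges in probability to its norm in the regular representation of the free group. For $\sum_l\pm(\Gamma_l+\Gamma_l^T)$, with any signs, this limit is $2\sqrt{d-1}$. The graph $\sum_l(\Gamma_l+\Gamma_l^T)$ is simple with probability bounded away from zero, and it has few short cycles with high probability. Fix a sequence with all these properties.

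Let $\omega_l$ be the $2\times2$ transposition matrix if $\epsilon_l=1$, and the identity otherwise. Then

$$\mathbf A=\sum_l(\Gamma_l+\Gamma_l^T)\otimes\omega_l$$

is the adjacency matrix of a locally tree-like $d$-regular graph on $N=2n$ vertices. It is orthogonally equivalent to the direct sum of $\sum_l(\Gamma_l+\Gamma_l^T)$ and $-\sum_l\epsilon_l(\Gamma_l+\Gamma_l^T)$. Its eigenvalues are therefore $d$, $-\kappa$, and numbers of absolute value at most $2\sqrt{d-1}+o(1)$. The eigenvalue $-\kappa$ belongs to the spin configuration $(1,\dots,1)\otimes(1,-1)$.

For $d\ge25/\delta^2$, the matrices $\mathbf J=-\mathbf A/\sqrt d$ are $(\lambda,\delta)$-admissible and satisfy the hypothesis of assertion 2. This completes the proof of the Theorem.

Every locally tree-like near-Ramanujan antiferromagnet is $(2,\delta)$-admissible for large $d$, so the first half of the Corollary is assertion 3. For $\lambda=2$ the graphs just constructed are near-Ramanujan, because $\kappa\le2\sqrt d-1\le2\sqrt{d-1}$. For $\beta_c(2)<\beta\le1$ we have

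$$\Phi_2(\beta)>\ln2+\tfrac14\beta^2\ge\ln2+\tfrac d2\ln\cosh(\beta/\sqrt d).$$

The second half now follows from assertion 2. ∎

The number $16/3$ thus has an exact meaning for admissible matrices in the limit $\delta\to0$. For $\lambda^2\ge16/3$, the paramagnetic free energy is guaranteed up to the point $b$ given by Eq. (6) of [1]. For $4\le\lambda^2<16/3$, a ground state that reaches the spectral bound takes over strictly earlier, at the jump predicted by (1). We make no claim about lattices or dense matrices, for which condition (a) fails.
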